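# On the rate of convergence of the solutions of maximum variance unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the sample grows, the output of Maximum Variance Unfolding (MVU) approaches the solution set of a continuum problem. Rates for this convergence have been limited to data isometric to a convex set. We prove a polynomial rate, with an absolute exponent, on every smooth compact surface of genus zero with a positive Lipschitz density. This includes all smooth planar domains, with any number of holes, whether or not MVU recovers them. We also prove that there is no rate in general. On a fixed closed manifold of dimension eight, with smooth positive densities, no estimator approaches the solution set at any prescribed speed.

## 1 Introduction

Manifold learning seeks coordinates for data sampled from a submanifold $M\subset\mathbb R^p$. Maximum Variance Unfolding (Weinberger, Sha and Saul, 2004) produces them by spreading the points as far as possible without increasing the distances between neighbors.

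Arias-Castro and Pelletier (2013) identified its large-sample limit, which maximizes the variance over 1-Lipschitz maps on $M$. They proved that the optimal value converges at a polynomial rate. For the solutions they proved convergence by compactness, and finding a rate is the first of their open problems.

When $M$ is isometric to a convex set, one map attains the largest possible distance for every pair of points at once. The bounds of Paprotny and Garcke (2012) and of Arias-Castro, Javanmard and Pelletier (2020) rest on this fact. Without convexity the solution is in general not explicit, and we know of no rate. The objective is linear in the Gram matrix, so there is no strict concavity to exploit. General error bounds for semidefinite programs (Sturm, 2000) have exponents that can deteriorate with the size of the program.

The dual of MVU maximizes a spectral gap. This is due to Sun, Boyd, Xiao and Diaconis (2006) for graphs, and was developed for manifolds by Nayatani (2025). Göring, Helmberg and Wappler (2008) related the shape of the solutions to separators of the graph. We use this duality together with ideas from the study of first eigenfunctions on spheres and planar graphs (Cheng, 1976; Colin de Verdière, 1990; van der Holst, 1995). The difficulty is that the coefficients of the dual operator are only measures and may be degenerate, so elliptic theory does not apply.

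In Section 2, we show that on a surface of genus zero, a map whose variance is within $\varepsilon$ of the optimum is uniformly within $C\varepsilon^\alpha$ of a solution, with $\alpha$ absolute. In Section 3, we deduce rates in the sample size and in the noise level. In Section 4, we show that smoothness alone yields no rate, for MVU or for any other method. Section 5 lists what remains open.

## 2 From energy to solutions

Let $M$ be a compact connected Riemannian manifold with metric tensor $g$, and let $\mu$ be a probability measure on it. Balls, Lipschitz constants and the Wasserstein distance $W_1$ refer to the intrinsic distance $\delta_M$, unless stated otherwise.

**Continuum MVU.** Maximize $\operatorname{Var}(f)=\int\|f-\int f\,d\mu\|^2\,d\mu$ over the 1-Lipschitz maps $f:M\to\mathbb R^k$.

The energy of Arias-Castro and Pelletier is $2\operatorname{Var}(f)$. Let $V$ be the supremum of the optimal values over all $k$, and set $\operatorname{gap}(f)=V-\operatorname{Var}(f)$.

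**Surface assumption.** $M$ is a compact connected $C^\infty$ surface, with $C^\infty$ boundary if any, that is homeomorphic to a subset of the sphere $\mathbb S^2$. The measure $\mu$ has a positive Lipschitz density $\omega$.

**Theorem 1.** *There is an absolute constant $\alpha>0$ with the following property. Under the Surface assumption, there are a 1-Lipschitz map $f_\star:M\to\mathbb R^3$ with $\operatorname{Var}(f_\star)=V$ and a constant $C=C(M,\mu)$ such that, for every $k\ge3$ and every 1-Lipschitz $f:M\to\mathbb R^k$,*
$$\inf_\zeta\|f-\zeta\circ f_\star\|_\infty\le C\operatorname{gap}(f)^\alpha,$$
*where $\zeta$ ranges over the isometric embeddings of $\mathbb R^3$ in $\mathbb R^k$.*

We establish three facts, each up to a power of the gap. Near-solutions all place a given point at the same distance from the center (Lemma 4). A hyperplane through the center cuts a near-solution into two connected pieces (Lemma 7). Near-solutions lie in three dimensions (Lemma 8). Section 2.6 combines them.

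The constants $C,c>0$ depend only on $(M,\mu)$, and never on the target dimension. Every 1-Lipschitz map is a uniform limit of smooth ones, by mollification and rescaling. We therefore work with the class $\mathcal F_\varepsilon$, for $0<\varepsilon\le1$, of smooth 1-Lipschitz maps into Euclidean spaces with mean zero and gap at most $\varepsilon$.

A *coordinate* of $f\in\mathcal F_\varepsilon$ is a function $u=\langle e,f\rangle$ with $\|e\|\le1$. Balls of radius $\rho\le\operatorname{diam}M$ have measure at least $c\rho^2$, so every coordinate satisfies
$$\|u\|_\infty^4\le C\int u^2d\mu,\qquad \max u\ge\tfrac12\int|u|\,d\mu\ge c\max\Big(\|u\|_\infty^3,\int u^2d\mu\Big).\tag{1}$$

### 2.1 The stress

Write $df^2=\sum_i df_i\otimes df_i$, and use a colon for the contraction of tensors. We need the following form of duality.

**Lemma 1.** *There is a measure $\sigma$ on $M$, with values in the positive semidefinite forms on $T^*M$, whose trace $|\sigma|=\sigma:g$ has total mass $V$, and such that*
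$$\operatorname{Var}(\phi)\le\mathcal D(\phi):=\int\sigma(d\phi,d\phi)\quad\text{for all smooth }\phi.$$

*Proof.* In the space of continuous symmetric 2-tensors, the set $\{df^2: f\text{ smooth},\ \operatorname{Var}(f)\ge V\}$ is convex, since maps can be scaled and concatenated. It misses the open convex set $\{S:S<g\text{ everywhere}\}$, for otherwise a dilation would give a 1-Lipschitz map of variance above $V$.

Let $\sigma$ be a nonzero functional separating the two sets. It is positive because the second set is closed downward, and we normalize it so that $\sigma(g)=V$. Then $\mathcal D(\phi)\ge V$ whenever $\operatorname{Var}(\phi)=V$, and homogeneity gives the claim. ∎

The form $Q=\mathcal D-\operatorname{Cov}$ is thus positive semidefinite. Extend it to maps by summing over components. For smooth 1-Lipschitz $f$,
$$\operatorname{gap}(f)=Q(f)+\int\sigma:(g-df^2),\tag{2}$$
and both terms are nonnegative. By Cauchy–Schwarz, a coordinate $u$ of $f\in\mathcal F_\varepsilon$ satisfies
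$$\Big|\mathcal D(u,\phi)-\int u\phi\,d\mu\Big|\le C\sqrt\varepsilon\,\|d\phi\|_\infty.\tag{3}$$
Take $\phi=\chi(u)$, where $0\le\chi'\le1$, $\chi'=1$ on $[-\ell,\ell]$ and $|\chi|\le2\ell$. This gives
$$\int_{\{|u|\le\ell\}}\sigma(du,du)\le C(\ell+\sqrt\varepsilon).\tag{4}$$

The next bound follows the monotonicity argument for varifolds (Allard, 1972).

**Lemma 2.** *For all $x\in M$ and $\rho>0$, we have $|\sigma|(B(x,\rho))\le C\rho$.*

*Proof.* Let $f\in\mathcal F_\varepsilon$ and $\phi=Z(f-f(x))$, where $Z(y)=y/\sqrt{\rho^2+\|y\|^2}$. The derivative of $Z$ is symmetric, lies between $0$ and $1/\rho$, and is at least $c/\rho$ when $\|y\|\le\rho$. By (2),
$$\frac c\rho\big(|\sigma|(B(x,\rho))-\varepsilon\big)\le\mathcal D(f,\phi)=\operatorname{Cov}(f,\phi)+Q(f,\phi)\le C+C\sqrt\varepsilon/\rho.$$
Now let $\varepsilon\to0$. ∎

### 2.2 Moving the points of $M$

Fix $f\in\mathcal F_\varepsilon$. For a smooth vector field $\xi$, with Lie derivative $\mathcal L_\xi$, define
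$$T(\xi)=\int\sigma:\mathcal L_\xi g-\int\xi(\|f\|^2)\,d\mu.$$

**Lemma 3.** *Suppose that $\xi$ nowhere points outward on $\partial M$ and that $\|\xi\|_{C^2}\le\Lambda$. Its flow satisfies*
$$0\le Q(f\circ\Phi_s)\le\varepsilon+sT(\xi)+C\Lambda^2s^2,\qquad0\le s\le1/\Lambda.$$
*If $\xi$ is tangent to $\partial M$, then $|T(\xi)|\le C\Lambda\sqrt\varepsilon$.*

*Proof.* Since $df^2\le g$,
$$Q(f\circ\Phi_s)\le m(s):=\int\sigma:\Phi_s^*g-\operatorname{Var}(f\circ\Phi_s).$$
Here $m(0)\le\varepsilon$ and $m'(0)=T(\xi)$, so it suffices to show that $|m''|\le C\Lambda^2$.

For the first term of $m$, this follows from $\partial_s^2\Phi_s^*g=\Phi_s^*\mathcal L_\xi^2g$. For the second, let $G$ be $f$ or $\|f\|^2$. The map $G_s=G\circ\Phi_s$ is $C$-Lipschitz, and $\partial_sG_s=\xi G_s$. By the divergence theorem, with $\mathbf n$ the outer normal,
$$\partial_s^2\int G_s\,d\mu=\int_{\partial M}(\xi G_s)\,\omega\langle\xi,\mathbf n\rangle-\int_M(\xi G_s)\operatorname{div}(\omega\xi)=O(\Lambda^2).$$
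The first derivative is $O(\Lambda)$, so the variance has second derivative $O(\Lambda^2)$.

For the last claim, apply the inequality to $\pm\xi$ with $s=\sqrt\varepsilon/\Lambda$. ∎

**Lemma 4.** *If $f,f'\in\mathcal F_\varepsilon$, then $w=\|f\|^2-\|f'\|^2$ satisfies $\|w\|_\infty\le C\varepsilon^{1/20}$.*

*Proof.* The first term of $T$ does not involve $f$. Hence $|\int\xi w\,d\mu|\le C\sqrt\varepsilon\|\xi\|_{C^2}$ for fields tangent to the boundary.

Take $\xi=X/\tilde\omega$, where $\tilde\omega$ is $\omega$ mollified at scale $\varepsilon^{1/4}$. Since $w$ is $C$-Lipschitz, every tangent field $X$ satisfies
$$\Big|\int Xw\,d\mathrm{vol}\Big|\le C\varepsilon^{1/4}\|X\|_{C^2}.$$
Let $b_x,b_y$ be bumps of unit integral and width $\rho$ at two points $x,y$. Let $X=\nabla v$, where $v$ solves the Neumann problem $\Delta v=b_x-b_y$. Schauder estimates give $\|X\|_{C^2}\le C\rho^{-4}$. Integrating by parts,
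$$|w(x)-w(y)|\le C(\rho+\varepsilon^{1/4}\rho^{-4}).$$
Choose $\rho=\varepsilon^{1/20}$, and note that $|\int w\,d\mu|\le\varepsilon$. ∎

We also need a difference-quotient estimate, in two kinds of charts centered at a point. An *interior chart* consists of normal coordinates in which the square $[-2L,2L]^2$ avoids $\partial M$. A *boundary chart* consists of Fermi coordinates at a boundary point, with $M=\{x_2\ge0\}$ and $g=g_{11}dx_1^2+dx_2^2$. In both, $g$ is Euclidean at the origin.

**Lemma 5.** *Let $L$ be small, $\rho=L^5$ and $\varepsilon\le L^{10}$. In either chart, let $Y=\{x\in M:|x|\le\rho\}$. For each coordinate $u$ of $f$ and each $a\in Y$, there is a smooth function $w_a$ on $M$ such that*
$$w_a(x)=u(x+a)-u(x)\ \text{ on }Y,\qquad\|dw_a\|_\infty\le C,\qquad\mathcal D(w_a)\le C\rho L.$$

*Proof.* Let $\chi$ be a cutoff equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\xi_i=\chi(x_1/L)^2\chi(x_2/L)\partial_i$. Lemma 3 gives $|T(\xi_i)|\le CL$, except for $\xi_2$ in a boundary chart.

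In that case we show that $T(\xi_2)\le CL$. Let $\kappa(y)=e^{-y/(1-y)}$ on $[0,1)$ and $\kappa=0$ afterward, so that $\kappa'\le-\kappa$. Put
$$\tilde\xi=\chi(x_1/L)^2\kappa(x_2/L^2)\partial_2.$$
The field $\xi_2-\tilde\xi$ vanishes on $\partial M$, so $|T(\xi_2-\tilde\xi)|\le CL^{-4}\sqrt\varepsilon\le CL$. On the support of $\tilde\xi$,
$$\sigma:\mathcal L_{\tilde\xi}g\le C|\sigma|+\kappa\Big(-\frac{2\chi^2}{L^2}\sigma^{22}+\frac{4|\chi\chi'|}{L}|\sigma^{12}|\Big)\le C|\sigma|+2\kappa\chi'^2\sigma^{11}\le C|\sigma|,$$
where we used the positivity of $\sigma$. Lemma 2 now gives $T(\tilde\xi)\le CL$.

For $a\ne0$, let $\Phi$ be the flow of $(a_1\xi_1+a_2\xi_2)/|a|$ at time $|a|$. Recall that $a_2\ge0$ in a boundary chart. On $Y$, the map $\Phi$ is translation by $a$. By Lemma 3,
$$Q(f\circ\Phi)\le\varepsilon+C\rho L+C\rho^2L^{-4}\le C\rho L.$$
Set $w_a=u\circ\Phi-u$. Then $Q(w_a)\le2Q(u\circ\Phi)+2Q(u)\le C\rho L$, and $\operatorname{Var}(w_a)\le C\rho^2$. ∎

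### 2.3 Flux lines

Inequality (3) says that the flux $\sigma(du,\cdot)$ runs from the negative part of $u$ to its positive part. We represent it by curves, using this consequence of Theorem C of Smirnov (1994).

*Let $J$ be a compactly supported finite vector measure on Euclidean space. Let $\nu,\beta$ be probability measures with $\int d\phi(J)=\int\phi\,d(\beta-\nu)$ for all smooth $\phi$. Then there is a random rectifiable curve $\gamma$, possibly constant, whose start has law $\nu$ and whose end has law $\beta$, such that*
$$\mathbb E\int F(\gamma,\dot\gamma)\le\int F\Big(x,\frac{dJ}{d|J|}\Big)\,d|J|\tag{5}$$
*for every Borel $F\ge0$ that is positively 1-homogeneous in its second argument.*

We apply it on $M$ through an isometric embedding.

Fix a coordinate $u$ of $f\in\mathcal F_\varepsilon$ and a small $\tau>0$. Suppose that $0<t\le\tau^{20}$ and $\varepsilon\le t^6$. In this subsection and the next, $X\lesssim Y$ means $X\le C\tau^{-C_0}Y$, where $C_0$ is an absolute constant that does not depend on the choice of $t$. A component of $\{|u|>t\}$ is *large* if $|u|\ge\tau^4$ somewhere on it.

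**Lemma 6.** *For each large component $A$ there is a random curve $\gamma_A$ in $M$ with the following properties. They are written for $u>0$ on $A$; otherwise replace $u$ by $-u$.*

(a) *It starts in $A\cap\{2t\le u\le3t\}$. With probability at least $0.9$, it ends in $A\cap\{u\ge\tau^{13}\}$.*

(b) *The expected total decrease of $u$ along it is $\lesssim t^2$.*

(c) *Let $\ell\ge t$, and let $\gamma_A^\ell$ be its part in $\{|u|\le\ell\}$. For Borel $Y$ and smooth $w$,*
$$\mathbb E\operatorname{length}(\gamma_A^\ell\cap Y)\lesssim\sqrt{\ell\,|\sigma|(Y)}+t^2,\qquad\mathbb E\int_{\gamma_A^\ell}|dw|\lesssim\sqrt{\ell\,\mathcal D(w)}+t^2\|dw\|_\infty.$$

(d) *For any two large components, the laws of the starting points are at $W_1$-distance $\lesssim\sqrt t$.*

*Proof.* Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,2t]$, $\Psi'=1$ on $[3t,\infty)$ and $\Psi''\le C/t$. Define
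$$u_A=\Psi(u)1_A,\qquad\nu_A=\Psi''(u)1_A\,\sigma(du,du),\qquad\beta_A=u\Psi'(u)1_A\,\mu.$$
Testing (3) with the smooth function $\Psi'(u)1_A\phi$ gives
$$\mathcal D(u_A,\phi)=\int\phi\,d(\beta_A-\nu_A)+O(t^2)\|\phi\|_{C^1}.\tag{6}$$
The mass $m_A$ of $\beta_A$ is at least $c\tau^{12}$. Taking $\phi=1$ shows that $\nu_A$ has mass $m_A+O(t^2)$. Let $\bar\beta_A$ and $\bar\nu_A$ be the normalized measures.

By (6) and the Hahn–Banach theorem, there is a vector measure $J'$ on $M$, of mass $\lesssim t^2$, such that
$$J=m_A^{-1}\Psi'(u)1_A\,\sigma(du,\cdot)+J'$$
satisfies $\int d\phi(J)=\int\phi\,d(\bar\beta_A-\bar\nu_A)$ exactly. Let $\gamma_A$ be the associated curve.

Part (a) holds because $\bar\beta_A(u<\tau^{13})\le\tau^{13}/m_A$. Part (b) follows from (5), since $du$ is nonnegative on the first term of $J$. Part (c) follows from (5), Cauchy–Schwarz for $\sigma$, and (4).

For (d), note that $|u\Psi'(u)-\Psi(u)|\le Ct$. Thus $\int u_A\,d\mu=m_A+O(t)$, and
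$$\mathcal D(u_A,\phi)-\int u_A\phi\,d\mu=-\int\phi\,d\nu_A+O(t)\|\phi\|_{C^1}.\tag{7}$$
Since $u_A\le t$ on the support of $\nu_A$, this gives $\mathcal D(u_A)=\int u_A^2d\mu+O(t)$.

Let $A'$ be another large component, and put
$$v=\frac{u_A}{\int u_A\,d\mu}-\frac{u_{A'}}{\int u_{A'}\,d\mu}.$$
This function has mean zero, and its two terms have disjoint supports. Hence $Q(v)\lesssim t$, and so $|Q(v,\phi)|\lesssim\sqrt t\,\|d\phi\|_\infty$. By (7), this yields $|\int\phi\,d(\bar\nu_A-\bar\nu_{A'})|\lesssim\sqrt t\,\|\phi\|_{C^1}$, which is (d). ∎

### 2.4 Two pieces

The next lemma is the main step. It is a quantitative form of Courant's nodal domain theorem. Its analogue fails on a star-shaped graph, where many nodal domains meet at one vertex. We first use planarity, in the manner of van der Holst (1995), to show that a failure on $M$ would also have to occur at a point. We then use translations to find a way around that point.

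**Lemma 7.** *There is an absolute constant $N\ge5$ with the following property. Let $u$ be a coordinate of $f\in\mathcal F_\varepsilon$, and let $\delta\ge0$. If $x$ and $y$ do not lie in a common component of $\{u>\delta\}$, then*
$$\min(u(x),u(y))\le C(\varepsilon+\delta)^{1/N}.$$

*Proof.* Let $\tau$ be small and $h=\tau^{N_0}$, where $N_0$ is a large absolute constant. Set
$$R=h^{200},\qquad b=h^{402},\qquad\eta=h^{403},\qquad t=h^{808}.$$
We show that if $\varepsilon\le t^6$, then $\{u\ge\tau\}$ lies in one component of $\{u>t\}$. The lemma follows by taking $N=4848N_0$ and $\tau=(\varepsilon+\delta)^{1/N}$, since it is trivial when $\varepsilon+\delta$ is not small. The exponents hidden in $\lesssim$ do not depend on $N_0$.

Suppose that two components $A_1,A_2$ of $\{u>t\}$ meet $\{u\ge\tau\}$. By (1) applied to $-u$, there is also a large component $A_3$ on which $u<0$. Let $\gamma_1,\gamma_2,\gamma_3$ be their curves. By Lemma 6(d), couple them so that the expected distances between their starting points are $\lesssim\sqrt t=h\eta$. Let $X$ be the start of $\gamma_1$.

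Call an outcome *good* if each of the three curves

- starts within $\eta$ of $X$;
- has total decrease less than $t$, in the sense of Lemma 6(b);
- has length less than $R$ in $\{|u|\le2b\}$;
- ends at a point where $|u|\ge\tau^{13}$.

By Markov's inequality, the first three conditions fail with probability $\lesssim h$. So good outcomes have probability at least $1/2$.

In a good outcome, $\gamma_i$ stays in $A_i$, and it never returns to $\{|u|\le b\}$ after reaching the level $2b$. Consequently, all its points with $|u|\le b$ lie within $R+\eta$ of $X$.

*Step 1: the starting points concentrate.* Cover $M$ by $\lesssim1$ balls of radius $\tau^{13}/4$. There are three of them, $E_1,E_2,E_3$, such that with probability $\gtrsim1$ the outcome is good and each $\gamma_i$ ends in $E_i$. Then $E_i\subset A_i\cap\{|u|>b\}$.

Suppose that three such outcomes have starting points $X_1,X_2,X_3$ at mutual distances greater than $2R$. The closed balls $B_j=\bar B(X_j,\eta)$ are disjoint, and $|u|<b$ on them. Hence the curves of one outcome miss the balls of the other two.

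Keep each curve only from its last visit to its own ball. For each $i$, take the union of $E_i$ with the three retained curves in $A_i$. These three sets are disjoint and path-connected, and each meets each $B_j$ in exactly one point. This gives a graph in $\mathbb S^2$ with a $K_{3,3}$ minor, which is impossible.

The starting points of these outcomes are therefore covered by two balls of radius $2R$. So there is a point $x_0$ such that the event
$$\mathcal G=\{\text{the outcome is good and }\delta_M(X,x_0)\le2R\}$$
has probability $\gtrsim1$.

*Step 2: choosing a scale.* If $x_0$ is within $h^{32}$ of $\partial M$, let $\lambda=h$ and take the boundary chart at a nearest boundary point. Otherwise, let $\lambda=h^6$ and take the interior chart at $x_0$. Set
$$L=\lambda^6,\qquad\rho=\lambda^{30},\qquad\ell=\lambda^{31}.$$
Lemma 5 applies in both cases. On $\mathcal G$, the curves start within $C\lambda\ell$ of the origin.

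Let $Y$ be as in Lemma 5, and let $\mathcal N\subset Y$ be an $\ell/100$-net with at most $C\lambda^{-2}$ points. By Lemmas 2, 5 and 6(c), for $i=1,2$,
$$\mathbb E\operatorname{length}(\gamma_i^\ell\cap Y)\lesssim\sqrt{\ell\rho}=\rho\sqrt\lambda,$$
$$\mathbb E\sum_{a\in\mathcal N}\int_{\gamma_i^\ell}|dw_a|\lesssim\lambda^{-2}\sqrt{\ell\rho L}=\ell\sqrt\lambda.$$
Outside an event of probability $\lesssim\sqrt h$, these lengths are less than $\rho/4$ and these sums are less than $\ell/10$. For $N_0$ large, some outcome in $\mathcal G$ has these properties. Fix it.

*Step 3: a parallelogram.* For $i=1,2$, stop $\gamma_i$ at the first point $y_i\in A_i$ where $u=\ell$. By the length bound, the stopped curves stay in $Y$.

Let $z$ be the start of $\gamma_2$, and choose $a\in\mathcal N$ within $\ell/100$ of $y_1$. Near the origin, $u$ is 2-Lipschitz in the chart, so
$$w_a(z)=u(z+a)-u(z)\ge\ell-\ell/50-C\lambda\ell-3t\ge0.9\,\ell.$$
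For every point $x$ of the stopped curve $\gamma_2$, it follows that
$$u(x+y_1)\ge u(x)+w_a(x)-\ell/50\ge0.9\,\ell-\ell/10-\ell/50>\ell/2.$$
The segment from $y_1$ to $y_1+z$ also lies in $\{u>\ell/2\}$. In a boundary chart all these points belong to $M$, because the half-plane is closed under addition.

Thus $y_1$ is joined to $y_1+y_2$ within $\{u>\ell/2\}$. By symmetry, so is $y_2$. Since $\ell/2>t$, we conclude that $A_1=A_2$, a contradiction. ∎

### 2.5 Three dimensions

The Borsuk–Ulam theorem was used to bound eigenvalue multiplicities by Lovász and Schrijver (1998) and Sévennec (2002). We give a version of that argument that tolerates errors.

**Lemma 8.** *Every $f\in\mathcal F_\varepsilon$ is uniformly within $C\varepsilon^{1/(4N)}$ of a linear subspace of dimension at most three.*

*Proof.* Let $\lambda_4$ be the fourth largest eigenvalue of the covariance of $f$. Each coordinate orthogonal to the three leading eigenvectors has variance at most $\lambda_4$. By (1), it is enough to show that $\lambda_4\le C\varepsilon^{1/N}$.

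Let $\mathbb S^3$ be the unit sphere in the span of the four leading eigenvectors, and write $u_e=\langle e,f\rangle$. By (1), $\max u_e\ge2\tau$ for all $e\in\mathbb S^3$, where $\tau=c\lambda_4$. Suppose that $\varepsilon\le\delta:=c'\tau^N$, with $c'$ small. By Lemma 7, the set $\{u_e\ge\tau\}$ lies in one component $P_e$ of $\{u_e>\delta\}$.

Take a centrally symmetric triangulation of $\mathbb S^3$, so fine that $\|u_e-u_{e'}\|_\infty\le\delta/2$ on each simplex. For a simplex $\Delta$, let $P_\Delta$ be the union of the $P_e$ over its vertices. This set is connected, since each of these $P_e$ contains a maximum point of $u_{e_0}$, for a fixed vertex $e_0$. It lies in $\{u_{e_0}>\delta/2\}$, so $P_\Delta$ and $P_{-\Delta}$ have disjoint closures.

View $M$ inside $\mathbb S^2$. Replace each $P_\Delta$ by its open neighborhood of a common small radius, preserving this disjointness. Let $K_\Delta$ be the component of $\mathbb S^2\setminus P_\Delta$ that contains $P_{-\Delta}$, and put $U_\Delta=\mathbb S^2\setminus K_\Delta$. These sets have three properties.

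- $U_\Delta$ is open and connected, with nonempty connected complement. It is therefore contractible.
- If $\Delta'$ is a face of $\Delta$, then $K_\Delta\subset K_{\Delta'}$, so $U_{\Delta'}\subset U_\Delta$.
- $U_\Delta$ is connected, contains $P_\Delta$ and avoids $P_{-\Delta}$. It therefore lies in $K_{-\Delta}$ and is disjoint from $U_{-\Delta}$.

The first two properties let us construct, one skeleton at a time, a continuous map $\mathbb S^3\to\mathbb S^2$ that sends each $\Delta$ into $U_\Delta$. By the third, it identifies no antipodal pair. This contradicts the Borsuk–Ulam theorem. ∎

### 2.6 Proof of Theorem 1

Let $f,f'\in\mathcal F_\varepsilon$. We first bound the difference of their Gram kernels,
$$K(x,y)=\langle f(x),f(y)\rangle-\langle f'(x),f'(y)\rangle.$$
The concatenation $F=(f,f')/\sqrt2$ belongs to $\mathcal F_\varepsilon$, and $K$ is a bounded symmetric bilinear form in $F(x),F(y)$. Diagonalize this form on the subspace given by Lemma 8. With $\delta=\varepsilon^{1/(4N)}$, we obtain
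$$K(x,y)=\sum_{i=1}^3\pm u_i(x)u_i(y)+O(\delta),$$
where the $u_i$ are bounded multiples of coordinates of $F$. By Lemma 4, $K(x,x)=O(\delta)$.

If the three signs agree, then $K=O(\delta)$. Otherwise, after relabeling,
$$u_1^2=u_2^2+u_3^2+O(\delta).\tag{8}$$
Take $x,y$ with $u_1(x)>0>u_1(y)$, and consider
$$u=(u_1(y)-u_1(x))\,u_2-(u_2(y)-u_2(x))\,u_1.$$
This function takes the same value at $x$ and $y$. By (8), it is $O(\sqrt\delta)$ on the set $\{u_1=0\}$, which separates $x$ from $y$. Lemma 7, applied to a multiple of $\pm u$, bounds that common value:
$$|u_2(x)u_1(y)-u_1(x)u_2(y)|\le C\delta',\qquad\delta':=\delta^{1/(2N)}.\tag{9}$$

Let $m=\|u_1\|_\infty$. If $m^8\le\delta'$, then (8) gives $K=O(\delta'^{1/4})$.

Otherwise, let $x_0$ and $y_0$ maximize and minimize $u_1$. By (1), $|u_1|\ge cm^3$ at both points. By (9), the values of $u_2/u_1$ at these points differ by $O(\delta'/m^6)$. Apply (9) to the pairs $(x,y_0)$ and $(x_0,y)$, and use (8) where $u_1=0$. For a constant $c_2$, we get
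$$\|u_2-c_2u_1\|_\infty\le C\delta'/m^6\le C\delta'^{1/4}.$$
The same holds for $u_3$. Hence $K(x,y)=\kappa\,u_1(x)u_1(y)+O(\delta'^{1/4})$ for a constant $\kappa$. The bound on the diagonal gives $|\kappa|m^2=O(\delta'^{1/4})$. In all cases, therefore,
$$\|K\|_\infty\le C\varepsilon^{1/(32N^2)}.\tag{10}$$
By approximation, (10) holds for all centered 1-Lipschitz maps with gap at most $\varepsilon$.

Lemma 8 and the Arzelà–Ascoli theorem provide a centered maximizer $f_\star$ with values in $\mathbb R^3$. Fix points $z_j$ whose images form a basis of the span of $f_\star(M)$. Let $f$ be centered, with small gap, and form $K$ from $f$ and $f_\star$.

Comparing Gram matrices at the $z_j$ gives a linear isometry $\zeta$ with $f(z_j)=\zeta f_\star(z_j)+O(\|K\|_\infty)$. The projection of $f(x)$ onto the span of the $\zeta f_\star(z_j)$ is then $\zeta f_\star(x)+O(\|K\|_\infty)$. Comparing squared norms shows that the orthogonal component is $O(\|K\|_\infty^{1/2})$. For gaps bounded below, the theorem is trivial. This proves it with $\alpha=1/(64N^2)$. ∎

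## 3 Convergence bounds for the solutions

### 3.1 The large-sample rate

Let $M$ be a submanifold of $\mathbb R^p$, and let $x_1,\dots,x_n$ be independent with law $\mu$.

**Discrete MVU.** Maximize $\sum_{i,j}\|y_i-y_j\|^2$ over $y_1,\dots,y_n\in\mathbb R^k$, subject to $\|y_i-y_j\|\le\|x_i-x_j\|$ whenever $\|x_i-x_j\|\le r_n$.

We allow any $k\ge3$. The choice $k=n$ gives the semidefinite program.

**Theorem 2.** *Under the Surface assumption, let $r_n\to0$ with $r_n\gg\sqrt{\log n/n}$. Almost surely, for all large $n$, every solution $(\hat y_i)$ of Discrete MVU satisfies*
$$\inf_\zeta\max_i\|\hat y_i-\zeta(f_\star(x_i))\|\le C\Big(r_n+\frac1{r_n}\sqrt{\frac{\log n}n}\Big)^\alpha.$$

*Proof.* Write $r=r_n$, and let $\mu_n$ be the empirical measure. Almost surely, for large $n$, the sample is an $\eta$-net of $M$ with $\eta=C\sqrt{\log n/n}$, and $W_1(\mu_n,\mu)\le Cn^{-1/4}$. The first fact is a union bound. The second follows by partitioning $M$ into $O(\sqrt n)$ cells of diameter $n^{-1/4}$ and applying the bounded differences inequality. In particular, the empirical and true variances of every 1-Lipschitz map differ by at most $Cn^{-1/4}$.

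We interpolate the solution locally, since Kirszbraun's theorem need not hold for the intrinsic metric. Take a partition of unity $(\chi_z)$ on $M$, subordinate to Euclidean balls $B(z,r/4)$, with bounded overlap and Lipschitz constants at most $C/r$. All pairs of data points in $B(z,r/2)$ are constrained. By the Euclidean Kirszbraun theorem, their images extend to a 1-Lipschitz map $f_z$ on $\mathbb R^p$.

Put $\hat f=\sum_z\chi_zf_z$, so that $\hat f(x_i)=\hat y_i$. At any point of $M$, every map $f_z$ in use is within $\eta$ of the image of the nearest data point. Hence $\hat f$ is $(1+C\eta/r)$-Lipschitz.

Because $M$ is smooth, $\delta_M(x,x')\le(1+Cr)\|x-x'\|$ when $\|x-x'\|\le r$. So $f_\star/(1+Cr)$ is feasible for Discrete MVU. It follows that the 1-Lipschitz map $\hat f/(1+C\eta/r)$ has gap at most
$$C(r+\eta/r+n^{-1/4})\le C(r+\eta/r).$$
Apply Theorem 1 to this map. After centering, undoing the rescaling costs $O(\eta/r)$. ∎

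### 3.2 Noisy data

Theorem 1 also gives a rate for the noise stability of MVU. Let $p\ge3$, let $M_\varrho$ be the closed $\varrho$-neighborhood of $M$, and let $\pi$ be the nearest-point projection onto $M$. For small $\varrho$, this projection is $(1+C\varrho)$-Lipschitz.

Let $f:M_\varrho\to\mathbb R^p$ solve Continuum MVU for a measure $\mu_\varrho$. Then $\|f-f\circ\pi\|_\infty\le\varrho$, and $f_\star\circ\pi/(1+C\varrho)$ is a competitor. So $f|_M$ has gap at most $C(\varrho+W_1(\pi_\#\mu_\varrho,\mu))$, and therefore
$$\inf_\zeta\|f-\zeta\circ f_\star\circ\pi\|_\infty\le C\big(\varrho+W_1(\pi_\#\mu_\varrho,\mu)\big)^\alpha.$$

## 4 Arbitrarily slow convergence

Let $\mathcal S(\mu)$ be the set of solutions of Continuum MVU with values in $\mathbb R^p$. An *estimator* is a measurable rule that assigns points $\hat y_1,\dots,\hat y_n\in\mathbb R^p$ to each sample. It may use knowledge of $M$. Discrete MVU, with any choice of radii, is an example.

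**Theorem 3.** *There is a closed connected $C^\infty$ submanifold $M\subset\mathbb R^p$ of dimension eight with the following property. For every estimator and every sequence $e_n\to0$, there is a measure $\mu$ with a positive $C^\infty$ density such that*
$$\mathbb P\Big(\inf_{f\in\mathcal S(\mu)}\max_i\|\hat y_i-f(x_i)\|>e_n\Big)\ge\frac13\quad\text{for infinitely many }n.$$

These pairs $(M,\mu)$ satisfy the assumptions under which Arias-Castro and Pelletier obtain a polynomial rate for the value. We construct a segment of solutions that can be cut down to any subsegment by an arbitrarily small change of the density.

### 4.1 The manifold

Let $G=(\mathbb S^3\times\mathbb S^3)/\pm1$, with points $(z,w)\in\mathbb C^2\times\mathbb C^2$ and the uniform probability measure. Put
$$\theta_1=\operatorname{Im}(\bar z\cdot dz),\qquad\theta_2=\operatorname{Im}(\bar w\cdot dw),\qquad\vartheta_\pm=\theta_1\pm\theta_2.$$
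Write the round metric of the $i$th factor as $g_i+\theta_i^2$. The maps
$$U_+=z\otimes w,\qquad U_-=z\otimes\bar w,\qquad U_1=z\otimes z,\qquad U_2=w\otimes w$$
have norm one and mean zero. Differentiation gives
$$dU_\pm^2=g_1+g_2+\vartheta_\pm^2,\qquad dU_i^2=2g_i+4\theta_i^2.$$

Let $d_H$ be the differential restricted to the four-dimensional horizontal space $\ker\theta_1\cap\ker\theta_2$. On $\mathbb S^3$, the horizontal Laplacian has eigenvalue $4jk+2(j+k)$ on harmonic polynomials of bidegree $(j,k)$. Functions on $G$ have even total degree. Hence
$$\operatorname{Var}_G(\phi)\le\tfrac14\int_G|d_H\phi|^2,\tag{11}$$
with equality exactly on the span of the constants and the real coordinates of $U_\pm,U_1,U_2$. The four coordinate spaces are inequivalent irreducible real representations of $\Gamma=U(2)\times U(2)$.

Next, consider a smooth unit-speed plane curve $c(s)=(a(s),Z(s))$, $0\le s\le l$, from $(0,-1)$ to $(0,1)$. We require that its tangent turn from $(1,0)$ to $(-1,0)$ through the angle $\pi$, with curvature $\kappa>0$ in the interior. Put $H=aZ'-Za'>0$ and $m=\kappa/H^2$. The Frenet equations give
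$$-(c'/H)'=m\,c.\tag{12}$$

Fix such a curve $(a_0,Z_0)$ with $m=s$ near $0$ and $m=l-s$ near $l$. To obtain one, solve $\kappa=sH^2$ for a short time, continue convexly so as to meet the horizontal axis orthogonally along a circular arc, and reflect.

Choose a smooth function $b\ge a_0$ that equals $s$ near $0$ and $l-s$ near $l$. Arrange that $b=a_0$ on a compact interval $I\subset(0,l)$, and that $b>a_0$ on another one, $I'$. Let $\eta_+,\eta_-$ be smooth nonnegative bumps with disjoint supports in $I$, each positive exactly on an open interval.

Let $M=\mathbb S^2\times G$, with polar coordinates $(s,\varphi)$ on the first factor, and
$$g=ds^2+(b^2+3\eta_+^2+3\eta_-^2)\,d\varphi^2+g_1+g_2+\sum_\pm(\vartheta_\pm+\eta_\pm d\varphi)^2.$$
This is a smooth $\Gamma$-invariant metric. By Nash's theorem, we may embed $M$ isometrically in some $\mathbb R^p$ with $p\ge19$.

### 4.2 The densities and their solutions

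Call a smooth function $a$ *admissible* if $a-a_0$ is sufficiently small in $C^2$, is supported in $I\cup I'$, and satisfies $\int\sqrt{1-a'^2}\,ds=2$. It then defines a curve $(a,Z)$ of the above kind, which agrees with $(a_0,Z_0)$ near both ends. The probability measure
$$\mu_a\propto m(s)\,ds\,d\varphi\,dG$$
has a positive $C^\infty$ density on $M$.

Along a nonnegative bump $\chi$ supported in $I'$, the derivative of $\int\sqrt{1-a'^2}$ is $-\int\chi\kappa/Z'^2\ne0$. So any small change of $a$ on $I$ can be made admissible by a small correction on $I'$, where $a<b$ continues to hold.

For $0<t<1$, consider the map
$$f_t=\big(ae^{i\varphi},\ Z,\ \sqrt t\,U_+,\ \sqrt{1-t}\,U_-\big):M\to\mathbb R^{19}.$$
Minimizing $g-df_t^2$ over $\vartheta_\pm$ shows that $f_t$ is 1-Lipschitz if and only if
$$a^2+\frac t{1-t}\eta_+^2+\frac{1-t}t\eta_-^2\le b^2+3\eta_+^2+3\eta_-^2\quad\text{on }[0,l].\tag{13}$$
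Let $J(a)$ be the set of such $t$. In particular, $J(a_0)=[1/4,3/4]$.

For a map $f$ on $M$, restrict it to the copy of $G$ at $s=0$, and project its components onto the coordinate space of $U_+$. Let $q(f)$ be the squared $L^2(G)$-norm of the result.

**Lemma 9.** *If $a$ is admissible and $J(a)\ne\emptyset$, then $q(f)\in J(a)$ for every $f\in\mathcal S(\mu_a)$.*

*Proof.* By (12), $Z$ and $a$ both solve $-(y'/H)'=\lambda my$ with $\lambda=1$. The function $Z$ is monotone and satisfies Neumann conditions, so it is the first nonconstant Neumann eigenfunction. The function $a$ is positive inside and vanishes at the ends, so it is the first Dirichlet eigenfunction.

Split a Lipschitz function $\phi$ on $\mathbb S^2$ into its average over $\varphi$ and a remainder, which vanishes at the poles. The two eigenvalue bounds give
$$\operatorname{Var}(\phi)\le\int(Hm)^{-1}|\partial_s\phi|^2\,d\mu_a.$$
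Combining this with (11), every 1-Lipschitz map $f$ on $M$ satisfies
$$\operatorname{Var}(f)\le\int\Big(\frac{\|\partial_sf\|^2}{Hm}+\frac{|d_Hf|^2}4\Big)d\mu_a\le\int\frac{d\mu_a}{Hm}+1.$$
For $t\in J(a)$, the map $f_t$ attains equality throughout. Hence every solution does.

Any interaction between the two factors is counted twice in the middle expression, so it must vanish. A centered solution therefore has the form
$$f=Z(s)\,v+a(s)\,\gamma(\varphi)+f_G(z,w).$$
Here $v$ is a vector, $\gamma$ has mean zero, and $f_G$ lies in the equality space of (11), with mean zero and variance one. Moreover, $\|\partial_sf\|=1$. At $s=0$ this gives $\|\gamma\|=1$. By Wirtinger's inequality, the average of $\|\gamma'\|^2$ is at least one.

Let $q_+,q_-,q_1,q_2$ be the squared norms of the four parts of $f_G$. Their sum is one, and $q_+=q(f)$. Average the inequality $df^2\le g$ over $\Gamma$. The cross terms between the two factors vanish, and by Schur's lemma $df_G^2$ becomes $\sum_jq_j\,dU_j^2$.

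On horizontal vectors we get $q_++q_-+2q_i\le1$ for $i=1,2$. Both are equalities, because the $q_j$ sum to one. The remaining part of $\sum_jq_j\,dU_j^2$ is therefore
$$(1-q_-)\vartheta_+^2+(1-q_+)\vartheta_-^2\ \ge\ q_+\vartheta_+^2+(1-q_+)\vartheta_-^2.$$
Now average over $\varphi$ as well. On the span of $\partial_\varphi$ and the two Hopf directions, we obtain
$$a^2d\varphi^2+q_+\vartheta_+^2+(1-q_+)\vartheta_-^2\le g.$$
This excludes $q_+\in\{0,1\}$, since $\eta_\pm\not\equiv0$. It is then exactly (13) with $t=q_+$. ∎

### 4.3 Proof of Theorem 3

We first explain how to shorten $J(a)$. Choose cutoffs $0\le\chi_j\le1$ that attain the value $1$, by rescaling a single bump to disjoint dyadic intervals in $\{\eta_+>0\}$ that approach an endpoint. Since $\eta_+$ vanishes there to infinite order, $\chi_j\eta_+^2\to0$ in $C^\infty$.

For $t_1\in[1/4,3/4]$ and an index $j$ not yet used, add
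$$\Big(3-\frac{t_1}{1-t_1}\Big)\chi_j\eta_+^2$$
to $a^2$. By (13), this imposes exactly the further condition $t\le t_1$. The same operation with $\eta_-$ imposes $t\ge t_0$. Thus we can replace $J(a)$ by any closed subinterval, through an admissible change of $a$ that is arbitrarily small in $C^\infty$.

We conclude with a diagonal argument of the kind used by Devroye (1982). Suppose that $a_k$ has been chosen, and write $\mu_k=\mu_{a_k}$. Let $J'$ and $J''$ be the closed outer thirds of $J_k=J(a_k)$, and let $\delta$ be the distance between them. Choose $n_k>n_{k-1}$ so large that $e_{n_k}<\delta/8$, and that a sample of size $n_k$ from $\mu_k$ is a $\delta/8$-net with probability at least $0.9$.

If $q(f')\in J'$ and $q(f'')\in J''$, then
$$\|f'-f''\|_\infty\ge\big|\sqrt{q(f')}-\sqrt{q(f'')}\big|\ge\delta/2.$$
When the sample is a $\delta/8$-net, the output therefore cannot be within $e_{n_k}$ of 1-Lipschitz maps of both kinds. Hence one of the two thirds, which we call $J_{k+1}$, has the following property. With $\mu_k$-probability at least $0.45$, the output is at distance more than $e_{n_k}$ from the class of 1-Lipschitz maps with $q(f)\in J_{k+1}$.

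Choose $a_{k+1}$ with $J(a_{k+1})=J_{k+1}$. Make the changes so small that $(a_k)$ converges in $C^\infty$ to an admissible function $a$, and that
$$\operatorname{TV}(\mu_{k+1},\mu_k)\le2^{-k}/(20n_k).$$
Then $J(a)=\bigcap_kJ_k\ne\emptyset$. By Lemma 9, every $f\in\mathcal S(\mu_a)$ satisfies $q(f)\in J_{k+1}$ for all $k$.

The laws of a sample of size $n_k$ under $\mu_a$ and under $\mu_k$ differ by at most $0.1$ in total variation. So for $\mu=\mu_a$, the probability in the theorem is at least $0.35$ at every $n_k$. ∎

## 5 Discussion

Several questions remain.

- *The exponent.* The value of $\alpha$ given by our proof is extremely small. Theorem 2 establishes that the convergence is polynomial, but its bound is not numerically useful. We do not know the best exponent.
- *Other manifolds.* Theorems 2 and 3 leave open the other surfaces, the dimensions three to seven, and general flat domains of dimension at least three. The proof of Lemma 4 works in every dimension $d$, with exponent $1/(4d+12)$. Thus the distances to the center are polynomially stable even on the manifold of Section 4, where the instability lies in the angles.
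- *Rough densities.* The Lipschitz condition on the density is used only in Lemmas 3 and 4. We do not know whether upper and lower bounds on the density would suffice.
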